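# Zero-Shot Task Shift: An $n^{-2/3}$ Barrier for Regression from Classification Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaBonte, Lai and Muthukumar (2025) showed that a minimum-norm interpolator trained on classification labels generally fails on the underlying regression task, for both sparse and random signals. We determine how much of this failure is unavoidable when the signal is Gaussian. For every Gaussian covariate distribution and every known centered Gaussian signal distribution, the optimal zero-shot regression risk from $n$ labels is $D_n^2/n^2+1/D_n$ up to universal constants, where $D_n$ is an explicit effective dimension. Zero-shot task shift is therefore possible for every fixed summable spectrum of infinite rank, even though the signal magnitude is random and unobserved. However, no estimator and no covariance can achieve a rate faster than $n^{-2/3}$, and this rate is attained. Past a critical point, making classification easier makes regression harder. We also characterize the few-shot risk without sparsity or diagonality assumptions.

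## 1 Introduction

A classification label $\operatorname{sign}(x^\top\theta^\star)$ is unchanged when $\theta^\star$ is multiplied by a positive number. A regression label $x^\top\theta^\star$ is not. This is the basic obstacle to *task shift*, the problem of training on the first kind of label and predicting the second.

LaBonte et al. (2025) introduced this problem for overparameterized linear models and studied the minimum $\ell_2$-norm interpolator (MNI). For sparse signals, they found that the MNI can be consistent only at a special signal magnitude. For random signals, they proved lower bounds and a tradeoff between two error terms, under the ansatz that all regression labels have equal absolute value. They then restored consistency for sparse signals using a few regression examples. They asked whether some formulation is more favorable to zero-shot task shift, and what can be done few-shot without sparsity or covariance assumptions.

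For a deterministic signal of unknown size, scale invariance defeats every zero-shot estimator. Random signals are different. The many small coefficients of a Gaussian vector have a predictable size, so they can serve as a ruler for the few large ones. Reading this ruler from binary labels has a statistical cost, which leads to our question:

*When the signal is random, how small can the regression risk be for any estimator that has seen only classification labels?*

**Our contributions.** Let $x\sim\mathcal N(0,\Sigma)$ and $\theta^\star\sim\mathcal N(0,\Gamma)$, with $\Sigma$ and $\Gamma$ known. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma\Gamma$, normalized to sum to one, and let $D_n=\min_k\{k+n(\sum_{j>k}\lambda_j)^{1/2}\}$.

- The optimal zero-shot risk is $D_n^2/n^2+1/D_n$ up to universal constants, with no logarithmic gap and no ansatz (Theorem 7). It tends to zero for every fixed summable spectrum of infinite rank. Thus the failure of the MNI on random signals does not extend to all estimators.
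- The risk is *always* at least $cn^{-2/3}$, and $\lambda_j\propto j^{-2}$ attains this rate (Corollary 8). The lower bound also holds for non-Gaussian features of constant norm (Theorem 11).
- If $\lambda_1\le1/3$ and $e_n$ is the optimal classification error, the optimal regression risk has order $e_n^2+1/(ne_n)$ (Corollary 10). This tradeoff does not depend on the choice of estimator.
- We obtain matching bounds when $m$ noisy regression examples are added (Theorem 12). For estimating the magnitude, the whole classification dataset is worth about $D_n$ regression examples of unit noise.

The main difficulty is the lower bound of order $1/D_n$. The labels are noiseless, so the likelihood is the indicator of a cone and the usual Fisher information bounds do not apply. We construct a vector field that acts approximately as a dilation of the signal while remaining tangent to every hyperplane $x_i^\perp$. We then show that the Fisher information of the prior along this field is $O(D_n)$, whatever the ambient dimension.

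### 1.1 Related work

Magnitude can be recovered from binary labels when an external scale is supplied. Knudson et al. (2016) use known thresholds for this purpose, and in logistic regression the label noise plays the same role. For Gaussian design, Hsu and Mazumdar (2024) study the direction. Chen and Mazumdar (2026) obtain the minimax rate $\sqrt{R^3/n}$ for the norm $R$, which is the closest analogue of our term $1/(ne_n)$, with $e_n\asymp1/R$. Our model has neither thresholds nor label noise. The unlearned part of the signal resembles noise, but given the covariates it can be strongly dependent across examples, so those results do not apply. That an infinite Gaussian sequence determines its own scale is classical (Kakutani, 1948). Our concern is the rate from finitely many signs.

For the direction of an isotropic halfspace, the rate $d/n$ is classical (Long, 1995; Balcan and Long, 2013). Exact Bayes errors are known in the proportional limit (Barbier et al., 2019), where the magnitude concentrates and need not be estimated. Cui et al. (2023) derive, not fully rigorously, max-margin classification rates for power-law spectra. These agree with $D_n/n$ when the signal coefficients have equal size. Fesl et al. (2023) give expressions for the conditional mean of a one-bit quantized Gaussian vector, and Ma et al. (2026) give covering-number bounds for one-bit recovery under general priors. We know of no earlier characterization of the regression risk for general spectra, and no earlier form of the $n^{-2/3}$ barrier.

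Our proofs borrow several tools. The magnitude bound is a weighted van Trees inequality (Bobrovsky et al., 1987; Gill and Levit, 1995), with a weight inspired by the logarithmic-barrier geometry of Dikin (1967). The direction bound uses the information inequality of Russo and Zou (2016) and Xu and Raginsky (2017). Our estimator combines the update of binary iterative hard thresholding (Jacques et al., 2013; Matsumoto and Mazumdar, 2022) with sample splitting for quadratic functionals (Bickel and Ritov, 1988).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. The vector $v_{>k}$ is $v$ with its first $k$ coordinates set to zero, and $v_{\le k}=v-v_{>k}$. We set $\mu=\sqrt{2/\pi}$. The symbols $c,C$ denote positive universal constants whose values may vary, and $\asymp$ denotes equality up to such constants.

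### 2.1 Random signals and optimal risk

Draw $\theta^\star\sim\mathcal N(0,\Gamma)$ in $\mathbb R^d$. We observe $n\ge1$ classification examples $(x_i,y_i)$ with $y_i=\operatorname{sign}(x_i^\top\theta^\star)$. We also observe $m\ge0$ regression examples $(x_i',y_i')$ with $y_i'=x_i'^\top\theta^\star+\mathcal N(0,\sigma^2)$, where $\sigma>0$. All covariates have law $\mathcal N(0,\Sigma)$. The covariates, the noise variables and the signal are mutually independent.

The regression risk is $L(\theta)=\mathbb E_x(x^\top\theta-x^\top\theta^\star)^2$. We study
$$\mathcal R_{n,m}=\inf_{\hat\theta}\mathbb E\,L(\hat\theta),\qquad \mathcal R_n=\mathcal R_{n,0},$$
where $\hat\theta$ ranges over all measurable functions of the data and of $(\Sigma,\Gamma,\sigma)$.

**Assumption 1.** The matrices $\Sigma$ and $\Gamma$ are positive definite, $d\ge n$, and $\operatorname{Tr}(\Sigma\Gamma)=1$.

The last condition only fixes units. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ contain the eigenvalues of $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ in non-increasing order. After whitening and rotating, the covariates become $z_i\sim\mathcal N(0,I)$, the signal becomes $w\sim\mathcal N(0,\Lambda)$, and the risk becomes $\|\hat w-w\|^2$. We call $r=\|w\|$ the *magnitude* and $u=w/r$ the *direction*.

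### 2.2 Effective dimension

**Definition 2.** Let $T_k=\sum_{j>k}\lambda_j$. Define
$$D=D_n=\min_{0\le k\le d}\big\{k+n\sqrt{T_k}\big\},\qquad \epsilon=\frac Dn,\qquad \kappa=\frac D{n^2},\qquad \kappa_0=\min\Big\{\kappa,\frac{\sigma^2}m\Big\},$$
with $\kappa_0=\kappa$ if $m=0$.

Note that $1\le D\le n$ and $\kappa D=\epsilon^2$. One may read $\epsilon$ as the best balance between the estimation error $k/n$ and the approximation error $\sqrt{T_k}$ of a classifier that uses $k$ coordinates. The quantity $\kappa$ is the resulting squared error per coordinate. The next lemma, proved in Appendix E, shows that $D$ is a soft count of the eigenvalues above this level.

**Lemma 3.** *Let $N(t)=\sum_j\min\{1,\lambda_j/t\}$. Then $D/2\le N(\kappa)\le D$.*

## 3 Zero-shot task shift

Section 3.1 gives two lower bounds, which move in opposite directions as $D$ varies. Section 3.2 gives an estimator that matches their sum. Section 3.3 draws the consequences.

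### 3.1 Lower bounds for all estimators

We state both bounds for general $m$, since they are used again in Section 4. The first is our key lemma.

**Lemma 4.** *Under Assumption 1, if $D\le10^{-4}n$, then every estimator $\hat r$ of the magnitude satisfies*
$$\mathbb E(\hat r-r)^2\ge\frac{c}{D+m/\sigma^2}.$$

**Lemma 5.** *Under Assumption 1, every estimator $\hat w$ satisfies $\mathbb E\|\hat w-w\|^2\ge c\sum_j\min\{\lambda_j,\kappa_0\}$.*

Lemma 4 is proved in Appendix A and Lemma 5 in Appendix B. When $m=0$, the sum in Lemma 5 equals $\kappa N(\kappa)\asymp\epsilon^2$.

### 3.2 Recovering the magnitude from signs

Define
$$M=\operatorname{diag}\big(\min\{1,\kappa/\lambda_j\}\big),\qquad \nu=\kappa N(\kappa).$$
The quadratic form $w^\top Mw$ has mean $\nu$ and relative fluctuation $O(D^{-1/2})$. Hence $u^\top Mu\approx\nu/r^2$. The left side depends only on the direction, so it can be estimated from signs.

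The estimate must be very precise, because $u^\top Mu$ is only of order $\epsilon^2$. This is also the order of the squared error in the direction, so we use unbiased estimates of $u$. For a unit vector $v$ and a batch $\mathcal B$ of classification examples, define
$$\operatorname{Step}(v,\mathcal B)=v+\frac1{\mu|\mathcal B|}\sum_{i\in\mathcal B}\big(y_i-\operatorname{sign}(z_i^\top v)\big)z_i .$$

**Algorithm 1 (direction).** The input is a block of examples.

1. Set $k=\lfloor D\rfloor$ and let $v_0$ be any unit vector.
2. For $\ell=0,1,\dots$, as long as $k2^\ell$ unused examples remain, form a fresh batch $\mathcal B$ of that size. Let $v_{\ell+1}$ be the normalization of $\operatorname{Step}(v_\ell,\mathcal B)_{\le k}$, or $v_0$ if this vector is zero.
3. Return the last iterate.

**Algorithm 2 (zero-shot regression).** If $n<21$, return $0$. Otherwise form $21$ disjoint blocks of size $n_0=\lfloor n/21\rfloor$ and group them into seven triples.

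1. For each triple $(\mathcal B_0,\mathcal B_1,\mathcal B_2)$, run Algorithm 1 on $\mathcal B_0$ to get $v$, and compute
$$\hat Q=1-\operatorname{Step}(v,\mathcal B_1)^\top(I-M)\operatorname{Step}(v,\mathcal B_2).$$
2. Let $\bar Q$ be the median of the seven values, and set $\hat r=\max\{\bar Q/\nu,\,1/D\}^{-1/2}$.
3. Return $\hat w=\hat rv$, with $v$ taken from the first triple.

After the change of basis, the running time is $O(nd)$.

**Lemma 6.** *Under Assumption 1 and for $n\ge21$, Algorithm 2 satisfies $\mathbb E[r^2\|v-u\|^2]\le C\epsilon^2$ and $\mathbb E(\hat r-r)^2\le C/D$.*

Lemma 6 is proved in Appendix C. Together, the three lemmas give our main result.

**Theorem 7.** *Under Assumption 1,*
$$c\left(\frac{D_n^2}{n^2}+\frac1{D_n}\right)\le\mathcal R_n\le C\left(\frac{D_n^2}{n^2}+\frac1{D_n}\right).$$

Theorem 7 and all the results below are proved in Appendix D.

### 3.3 The barrier and the tradeoff

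**Corollary 8.** *Under Assumption 1, the following hold.*

1. *For every $\Sigma$ and $\Gamma$, we have $\mathcal R_n\ge cn^{-2/3}$. If $\lambda_j\propto j^{-2}$, then $\mathcal R_n\asymp n^{-2/3}$.*
2. *Along any sequence of problems, $\mathcal R_n\to0$ if and only if $D_n\to\infty$ and $D_n/n\to0$. This holds whenever the spectrum is the normalized truncation of a fixed positive summable sequence.*

For such a fixed spectrum, $\operatorname{Var}(r^2)=2\sum_j\lambda_j^2$ stays bounded away from zero. The prior therefore does not determine the magnitude, which has to be learned from the labels.

We next evaluate the risk on specific ensembles. When $\Gamma\propto I$, the first two rows below are the polynomial decay ensembles of LaBonte et al. (2025).

**Corollary 9.** *Let $d=\lceil n^p\rceil$ with $p>1$. As $n\to\infty$, the following orders hold, with constants depending on $p$ and $\alpha$.*

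| $\lambda_j\propto$ | $D_n$ | $\mathcal R_n$ |
|---|---|---|
| $j^{-\alpha}$, $0\le\alpha<1$ | $n$ | $1$ |
| $j^{-1}\ln^{-2}(j+1)$ | $n/\sqrt{\ln n}$ | $1/\ln n$ |
| $j^{-\alpha}$, $1<\alpha\le2$ | $n^{2/(\alpha+1)}$ | $n^{-2(\alpha-1)/(\alpha+1)}$ |
| $j^{-\alpha}$, $\alpha\ge2$ | $n^{2/(\alpha+1)}$ | $n^{-2/(\alpha+1)}$ |
| $e^{-j}$ | $\ln n$ | $1/\ln n$ |

*In the second row, the optimal risk from $n$ exact regression labels also has order $1/\ln n$.*

In the benign overfitting ensemble of the second row, replacing every regression label by its sign thus costs only a constant factor. Beyond $\alpha=2$, faster spectral decay makes the risk worse.

This reversal can be stated without reference to the spectrum. Let $e_n$ be the smallest expected test classification error of a homogeneous linear classifier learned from the $n$ classification examples.

**Corollary 10.** *Under Assumption 1, if $\lambda_1\le1/3$, then $e_n\asymp D_n/n$, and hence*
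$$\mathcal R_n\asymp e_n^2+\frac1{ne_n}.$$

The quantity $ne_n$ is the expected number of mistakes that the best classifier makes on $n$ fresh examples. Zero-shot regression is consistent exactly when these mistakes are numerous but form a vanishing fraction.

The barrier persists for other featurizations, such as Fourier features of a stationary kernel.

**Theorem 11.** *Replace the Gaussian covariates by i.i.d. covariates with $\mathbb E xx^\top=\Sigma$, and keep Assumption 1. Suppose that almost surely $x^\top\Gamma x=1$ and $x_1,\dots,x_n$ are linearly independent. Then $\mathcal R_n\ge c(D_n^2/n^2+1/D_n)\ge cn^{-2/3}$.*

## 4 Few-shot task shift

We now add $m$ noisy regression examples. The signal is dense, and $\Sigma$ and $\Gamma$ need not be diagonal or commute.

**Theorem 12.** *Under Assumption 1, for all $m\ge0$ and $\sigma\ge1$,*
$$\mathcal R_{n,m}\asymp\sum_{j=1}^d\min\Big\{\lambda_j,\frac{D_n}{n^2},\frac{\sigma^2}m\Big\}+\frac1{D_n+m/\sigma^2}.$$
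*The lower bound holds for every $\sigma>0$.*

Suppose $D_n\le n^{2/3}$, so that the magnitude is the bottleneck. Then there are four regimes.

- For $m/\sigma^2\le D_n$, the regression examples improve the risk by at most a constant factor.
- For $D_n\le m/\sigma^2\le n^2/D_n^2$, the risk has order $\sigma^2/m$, as in a one-parameter problem.
- For $n^2/D_n^2\le m/\sigma^2\le n^2/D_n$, the risk stays at order $D_n^2/n^2$.
- For $m/\sigma^2\ge n^2/D_n$, the regression examples alone achieve the optimal order.

## 5 Discussion

For Gaussian signals, Theorem 7 locates the limits of zero-shot task shift from both sides. The constant lower bounds for the MNI cannot be extended to all estimators, and no method can improve on $n^{-2/3}$.

Our estimator uses the training examples and knows $\Gamma$, including its overall scale. Some knowledge of scale is necessary, because $\Gamma$ and $2\Gamma$ generate the same distribution of classification data. The lower bound uses the smoothness of the Gaussian prior. It does not cover a prior that assigns random signs to known amplitudes $|w_j|$, under which the magnitude is deterministic. Natural next questions are to adapt to an unknown spectral shape, to treat other smooth priors, and to find the best constant in the barrier.

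# Appendix

## A Key lemma: the magnitude lower bound

This section proves Lemma 4. The background Lemmas 14–16 are stated in Appendix E.

Let $\xi=\Lambda^{-1/2}w\sim\mathcal N(0,I_d)$, and let $A$ have rows $a_i=\Lambda^{1/2}z_i$. Almost surely, $A$ has rank $n$. Put $s=A\xi$ and $S=\operatorname{diag}(s)$, so that the labels are $\operatorname{sign}(s)$. All derivatives are taken in $\xi$ with $A$ fixed. Define
$$f=\|s\|_1/n,\qquad q=\|s\|/\sqrt n,\qquad F(\xi)=\mathbb E[f\mid\xi]=\mu r.$$
Given $\xi$, the gradient $\nabla f=\frac1n\sum_iy_ia_i$ is an average of i.i.d. vectors with mean $\nabla F$ and second moment $\operatorname{Tr}\Lambda=1$. We therefore have
$$f\le q,\qquad \mathbb Eq^2=1,\qquad \mathbb Ef^2\ge\frac2\pi,\qquad \mathbb E\|\nabla f-\nabla F\|^2\le\frac1n. \tag{1}$$

### A.1 A vector field that preserves the labels

Define
$$\omega=(AA^\top+S^2)^{-1}s,\qquad W=A^\top\omega,\qquad \rho=S\omega,\qquad V=fW.$$
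Since $AA^\top\succ0$, the field $W$ is smooth in $\xi$, and both $W$ and its Jacobian grow polynomially. We have $AW=s-S^2\omega$, that is,
$$a_i^\top W=s_i(1-\rho_i). \tag{2}$$
In particular, *$W$ and $V$ are tangent to each hyperplane $\{s_i=0\}$*. Differentiating $(AA^\top+S^2)\omega=s$ gives
$$\nabla W=A^\top(AA^\top+S^2)^{-1}\operatorname{diag}(\mathbf 1-2\rho)A.$$

Off the hyperplanes, set $B=S^{-1}A$, $R=(I+BB^\top)^{-1}$ and $P=I-R=BB^\top R$. Then $0\preceq P\preceq I$. From $AA^\top+S^2=SR^{-1}S$ we obtain
$$\rho=R\mathbf 1,\qquad W=B^\top R\mathbf 1,\qquad BW=P\mathbf 1,\qquad \nabla W=B^\top R\operatorname{diag}(\mathbf 1-2\rho)B,\qquad \nabla f=\frac{B^\top|s|}n,$$
where $|s|$ is taken entrywise. Let $J=\xi^\top W$. As $B\xi=\mathbf 1$,
$$J=\mathbf 1^\top R\mathbf 1=\rho^\top(I+BB^\top)\rho=\|\rho\|^2+\|W\|^2\le n. \tag{3}$$

We record three pointwise bounds. First, by Cauchy–Schwarz and $\|P\mathbf 1\|\le\sqrt n$,
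$$|W^\top\nabla f|\le\frac{\|AW\|_1}n=\frac{\|SP\mathbf 1\|_1}n\le q. \tag{4}$$
Second, since $\sum_iP_{ii}^2\le\operatorname{Tr}P$,
$$\operatorname{div}W=\sum_iP_{ii}(1-2\rho_i)\le\operatorname{Tr}P+2\sqrt{J\operatorname{Tr}P}. \tag{5}$$
Third, $\nabla V=B^\top REB$ with $E=fI-2f\operatorname{diag}(\rho)+\mathbf 1|s|^\top/n$. Therefore
$$\begin{aligned}\operatorname{Tr}\big((\nabla V)^2\big)=\operatorname{Tr}\big((P^{1/2}EP^{1/2})^2\big)&\le\|P^{1/2}EP^{1/2}\|_F^2\\&\le\big(f\|P\|_F+2f\|\rho\|+q\big)^2\le3\big(f^2\operatorname{Tr}P+4f^2J+q^2\big).\end{aligned} \tag{6}$$

### A.2 The information along the field

Let $K_1=\mathbb E[f^2\operatorname{Tr}P]$ and $K_2=\mathbb E[f^2J]$. Both are at most $n$. We show that both are $O(D)$.

Fix $k$ attaining the minimum in Definition 2. Form $B'$ from $B$ by zeroing the first $k$ columns, and then zeroing every row whose remaining norm exceeds one. The rank $h$ of $B-B'$ is at most $k$ plus the number of zeroed rows. Weyl's inequality for singular values gives $\sigma_{j+h}(B)\le\sigma_j(B')$. Hence
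$$\operatorname{Tr}P=\sum_j\frac{\sigma_j(B)^2}{1+\sigma_j(B)^2}\le h+\|B'\|_F^2\le k+\sum_{i=1}^n\min\Big\{1,\frac{\|(a_i)_{>k}\|^2}{s_i^2}\Big\}. \tag{7}$$

With $g_i=z_i^\top u$, we have $\mathbb E[q^2\mid w,z_i]\le r^2(1+g_i^2)$. Apply Lemma 15(b) conditionally on $w$, with $b=w$ and $G=\operatorname{diag}(0,\dots,0,\lambda_{k+1},\dots,\lambda_d)$. This gives
$$K_1\le k+5n\sqrt{T_k}\,\mathbb Er\le5D. \tag{8}$$

Next, apply the first identity of Lemma 14 to $f^2W$, conditionally on $A$. By (1), (4), (5) and Cauchy–Schwarz,
$$K_2=\mathbb E[f^2\operatorname{div}W]+2\,\mathbb E[fW^\top\nabla f]\le K_1+2\sqrt{K_1K_2}+2\le3K_1+\frac{K_2}2+2.$$
Thus $K_2\le6K_1+4\le34D$.

Write $\delta V=\xi^\top V-\operatorname{div}V$. The second identity of Lemma 14, together with (3) and (6), yields
$$\mathbb E(\delta V)^2\le K_2+3(K_1+4K_2+1)\le460D. \tag{9}$$

### A.3 The field changes the magnitude

By (2) and (3),
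$$W^\top\nabla f=f-|s|^\top\rho/n\ge f-q\sqrt{J/n}.$$
Also $|V^\top(\nabla f-\nabla F)|\le f\sqrt J\,\|\nabla f-\nabla F\|$. Using (1), Cauchy–Schwarz and $D\le10^{-4}n$, we get
$$\mathbb E[V^\top\nabla F]\ge\mathbb Ef^2-2\sqrt{K_2/n}\ge\frac2\pi-2\sqrt{34D/n}\ge\frac12. \tag{10}$$

When $m>0$ we also need an upper bound on the speed of the field. Let
$$\Xi=\sup_{\|v\|\le1}\Big|\tfrac1n\|Av\|_1-\mu\|\Lambda^{1/2}v\|\Big|.$$
Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two in $L^4$. So, for independent random signs $\varepsilon_i$,
$$\mathbb E\,\Xi^4\le4^4\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_ia_i\Big\|^4\le\frac{C}{n^2}.$$
By (3) and (4), $\mu\|\Lambda^{1/2}W\|\le q+\sqrt n\,\Xi$. Since $\mathbb Eq^4\le\mathbb Es_1^4\le9$, we conclude that
$$\mathbb E\|\Lambda^{1/2}V\|^2\le C. \tag{11}$$

### A.4 Integration by parts on each cell

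*Proof of Lemma 4.* Let $\hat F=\mu\hat r$. We may assume it is square integrable. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Let $p(\xi)$ be the likelihood of the regression labels, with $p\equiv1$ if $m=0$.

Fix all covariates and the regression labels. The hyperplanes $\{s_i=0\}$ cut $\mathbb R^d$ into polyhedral cones, and $\hat F$ is constant on each cone. On a cone, the field $(F-\hat F)V\gamma p$ is locally Lipschitz and has Gaussian decay. By (2), it has no flux through the boundary. Its divergence therefore integrates to zero. Summing over cones and integrating over the fixed variables gives
$$\mathbb E[V^\top\nabla F]=\mathbb E\big[(F-\hat F)(\delta V-V^\top\nabla\ln p)\big].$$

Given $(\xi,A)$, the variable $V^\top\nabla\ln p$ has mean zero and variance $(m/\sigma^2)\|\Lambda^{1/2}V\|^2$. Cauchy–Schwarz and (9)–(11) now give
$$\frac14\le\mathbb E(F-\hat F)^2\,\Big(460D+\frac{Cm}{\sigma^2}\Big). \tag{12}$$
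Since $F-\hat F=\mu(r-\hat r)$, the lemma follows. ∎

## B The direction lower bound

This section proves Lemma 5. We condition on the large part of the signal and show that the data carry too little information about the remainder.

*Proof of Lemma 5.* Let $t=c_0\kappa_0$, where $c_0\le1/3$ is a universal constant chosen below. Write $w=b+h$ with independent
$$h\sim\mathcal N(0,G),\qquad b\sim\mathcal N(0,\Lambda-G),\qquad G=\operatorname{diag}(\min\{\lambda_j,t\}).$$
Put $\tau=\operatorname{Tr}G=tN(t)$. Then $\tau\ge c_0\sum_j\min\{\lambda_j,\kappa_0\}$, and $N(t)\ge N(\kappa)\ge D/2$.

Let $I_b$ be the mutual information, in nats, between $h$ and the data given the value of $b$. The examples are independent given $(b,h)$, so $I_b$ is at most the sum of their individual mutual informations with $h$.

A regression example contributes $\frac12\mathbb E\ln(1+z^\top Gz/\sigma^2)\le\tau/(2\sigma^2)$. A classification example contributes
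$$\mathbb E_z\,H\Big(\Phi\big(z^\top b/\sqrt{z^\top Gz}\big)\Big),$$
where $H$ is the binary entropy and $\Phi$ is the standard normal distribution function. Gaussian tail decay gives $H(\Phi(x))\le C\min\{1,x^{-2}\}$. By Lemma 15(b),
$$I_b\le Cn\min\Big\{1,\frac{\sqrt\tau}{\|b\|}\Big\}+\frac{m\tau}{2\sigma^2}.$$

Let $\mathcal G=\{1/2\le\|b\|^2+\tau\le24\}$. The variable $\|b\|^2+\tau$ has mean one and second moment at most three. The Paley–Zygmund and Markov inequalities give $\mathbb P(\mathcal G)\ge\frac1{12}-\frac1{24}=\frac1{24}$.

On $\mathcal G$, either $\|b\|\ge1/2$ or $\sqrt\tau\ge1/2$, so the minimum above is at most $2\sqrt\tau$. Moreover,
$$\frac{tn}{\sqrt\tau}=n\sqrt{\frac t{N(t)}}\le n\sqrt{\frac{2c_0\kappa}D}=\sqrt{2c_0},\qquad \frac{tm}{\sigma^2}\le c_0. \tag{13}$$
For $c_0$ small enough, it follows that $\sqrt{2tI_b}\le\sqrt\tau/5$ on $\mathcal G$.

Fix $b$, and let $\Psi(h,\text{data})$ be $1$-Lipschitz in $h$. Let $\bar\Psi(\text{data})$ be its average when $h$ is replaced by an independent copy $h'$. Since $G\preceq tI$, Gaussian concentration gives $\mathbb E_{h'}e^{\eta(\bar\Psi-\Psi(h',\text{data}))}\le e^{\eta^2t/2}$ for $\eta>0$. The Donsker–Varadhan inequality then gives $\eta\,\mathbb E[\bar\Psi-\Psi\mid b]\le I_b+\eta^2t/2$. Optimizing over $\eta$,
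$$\mathbb E[\Psi\mid b]\ge\mathbb E[\bar\Psi\mid b]-\sqrt{2tI_b}. \tag{14}$$

Take $\Psi=\|b+h-\hat w\|$. Lemma 16 gives $\bar\Psi\ge\sqrt{\tau/3}$, so $\mathbb E[\|w-\hat w\|\mid b]\ge\sqrt\tau/3$ on $\mathcal G$. Hence $\mathbb E\|w-\hat w\|^2\ge\tau/216$. ∎

## C Analysis of the zero-shot estimator

This section proves Lemma 6. We begin with a single update.

**Lemma 13.** *Let $d\ge2$. Fix $w$ and a unit vector $v$, and let $\Delta=\|u-v\|$. For a fresh batch $\mathcal B$, the error $\eta=\operatorname{Step}(v,\mathcal B)-u$ satisfies*
$$\mathbb E\eta=0,\qquad \mathbb E\eta\eta^\top\preceq\frac{2\pi\Delta}{|\mathcal B|}I,\qquad \mathbb E(u^\top\eta)^2\le\frac{2\pi\Delta^3}{|\mathcal B|}.$$

*Proof.* Let $\psi=\mu^{-1}(\operatorname{sign}(z^\top u)-\operatorname{sign}(z^\top v))z$. Since $\mathbb E[\operatorname{sign}(z^\top u)z]=\mu u$, we have $\mathbb E\psi=u-v$.

Let $\phi\le\pi\Delta/2$ be the angle between $u$ and $v$. The two signs disagree with probability $\phi/\pi$. This event depends only on the angle of the projection of $z$ onto a plane containing $u$ and $v$. It is independent of the squared length of that projection, which has mean two, and of the orthogonal component. Thus for every vector $b$,
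$$\mathbb E(b^\top\psi)^2\le2\pi\cdot2\|b\|^2\cdot\frac\phi\pi\le2\pi\Delta\|b\|^2.$$
When the signs disagree, $|u^\top z|\le|(u-v)^\top z|$. Taking $b=u-v$ gives $\mathbb E(u^\top\psi)^2\le2\pi\Delta^3$. Averaging over the batch completes the proof. ∎

*Proof of Lemma 6.* We treat the direction, the quadratic form and the magnitude in turn.

**The direction.** Condition on $w$, and let $\beta_\ell^2=\mathbb E\|v_\ell-u\|^2$. Normalizing a vector at most doubles its distance to $u$. Lemma 13 therefore gives $\beta_{\ell+1}^2\le4\|u_{>k}\|^2+8\pi2^{-\ell}\beta_\ell$, and so
$$\beta_{\ell+1}\le2\|u_{>k}\|+\beta_\ell/4+8\pi2^{-\ell}.$$
Induction from $\beta_0\le2$ gives $\beta_\ell\le3\|u_{>k}\|+32\pi2^{-\ell}$.

The final index $\ell$ satisfies $k(2^{\ell+1}-1)>n_0$, so $2^{-\ell}\le2k/n_0\le C\epsilon$. The output $v$ thus satisfies
$$\beta(w):=\big(\mathbb E[\|v-u\|^2\mid w]\big)^{1/2}\le3\|w_{>k}\|/r+C\epsilon. \tag{15}$$
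The index $k=\lfloor D\rfloor$ is at least the minimizer in Definition 2, so $T_k\le\epsilon^2$. This proves $\mathbb E[r^2\|v-u\|^2]\le C\epsilon^2$.

**The quadratic form.** By Lemma 3, $\epsilon^2/2\le\nu\le\epsilon^2$ and $\|I-M\|_F^2\le\#\{j:\lambda_j>\kappa\}\le D$. Also $\mathbb E\|Mw\|^2\le\mathbb E\,w^\top Mw=\nu$. Define
$$\Omega=1+r+\frac{\|w_{>k}\|+\|Mw\|}\epsilon.$$
Then $\mathbb E\,\Omega^8\le C$ by Lemma 16, and $r\beta\le C\epsilon\Omega$ by (15).

Let $Q=u^\top Mu=1-u^\top(I-M)u$. For one triple, let $\eta_1,\eta_2$ be the errors of the two updates. They are independent given $(w,v)$, and
$$Q-\hat Q=(u-Mu)^\top(\eta_1+\eta_2)+\eta_1^\top(I-M)\eta_2.$$
Apply Lemma 13 given $(w,v)$, and then Jensen's inequality over $v$. This gives
$$\mathbb E\big[r^2|\hat Q-Q|\ \big|\ w\big]\le Cr^2\left(\frac{\beta^{3/2}}{\sqrt n}+\frac{\beta^{1/2}\|Mu\|}{\sqrt n}+\frac{\beta\sqrt D}n\right)\le\frac{C\Omega^2\nu}{\sqrt D}.$$
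The last step uses $\epsilon^{3/2}/\sqrt n=\epsilon\sqrt D/n=\epsilon^2/\sqrt D$.

Given $w$, the seven errors $X_i=r^2(\hat Q_i-Q)/\nu$ are i.i.d. At least four of them are at least as large in absolute value as their median. The fourth power of the median is therefore at most $\sum_{|\mathcal I|=4}\prod_{i\in \mathcal I}|X_i|$. Taking expectations,
$$\mathbb E\big(r^2(\bar Q-Q)/\nu\big)^4\le C\,\mathbb E\,\Omega^8/D^2\le C/D^2.$$

Next, $r^2Q/\nu-1=\sum_jb_j(\xi_j^2-1)$, where $\xi=\Lambda^{-1/2}w$ and $b_j=\min\{\lambda_j,\kappa\}/\nu$. We have $\sum_jb_j^2\le\kappa/\nu\le2/D$. The fourth moment of this sum is $12(\sum_j b_j^2)^2+48\sum_j b_j^4\le C/D^2$. Combining the two bounds,
$$\mathbb E\big(r^2\bar Q/\nu-1\big)^4\le C/D^2.$$

**The magnitude.** Let $\zeta=r^2/\hat r^2-1$. The definition of $\hat r$ gives $|\zeta|\le|r^2\bar Q/\nu-1|+r^2/D$, so $\mathbb E\zeta^4\le C/D^2$.

If $\zeta\ge-1/2$, then $|\hat r-r|=r|(1+\zeta)^{-1/2}-1|\le\sqrt2\,r|\zeta|$. Otherwise $r<\hat r\le\sqrt D$, and this case has probability at most $16\,\mathbb E\zeta^4$. Hence
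$$\mathbb E(\hat r-r)^2\le2\sqrt{\mathbb Er^4\,\mathbb E\zeta^4}+16D\,\mathbb E\zeta^4\le C/D. \qquad∎$$

## D Proofs of the theorems and corollaries

### D.1 Zero-shot and few-shot risk

*Proof of Theorems 7 and 12.* For the lower bounds, Lemma 5 supplies the first term. If $D\le10^{-4}n$, Lemma 4 with $\hat r=\|\hat w\|$ supplies the second. If $D>10^{-4}n$, then $1/D\le10^8\kappa$, so
$$\frac1{D+m/\sigma^2}\le10^8\kappa_0\le2\cdot10^8\,\kappa_0N(\kappa_0).$$
In this case the first term already dominates the second.

The upper bound of Theorem 7 follows from Lemma 6 and $\|\hat rv-w\|\le|\hat r-r|+r\|v-u\|$. For $n<21$, the zero estimator has risk $1\le21/D$.

For the upper bound of Theorem 12, let $m\ge1$ and $\bar w=\frac1m\sum_iy_i'z_i'$. For a fixed unit vector $v$,
$$\mathbb E\big[(v^\top(\bar w-w))^2\mid w\big]=\frac{r^2+(v^\top w)^2+\sigma^2}m\le\frac{2r^2+\sigma^2}m .$$
The right side has mean at most $3\sigma^2/m$. There are three cases.

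- If $\sigma^2/m\le\kappa$, keep the coordinates of $\bar w$ with $\lambda_j>\sigma^2/m$ and zero the others. The risk is at most $3\sum_j\min\{\lambda_j,\kappa_0\}$.
- If $\sigma^2/m>\kappa$ and $m/\sigma^2\le D$, use Algorithm 2.
- If $\sigma^2/m>\kappa$ and $m/\sigma^2>D$, return $(v^\top\bar w)v$, with $v$ from Algorithm 2 (or any unit vector if $n<21$). The risk is at most $3\sigma^2/m+\mathbb E[r^2\|v-u\|^2]\le3\sigma^2/m+C\epsilon^2$.

In the last two cases, the sum in Theorem 12 is $\kappa N(\kappa)\asymp\epsilon^2$. Each bound therefore has the required order. ∎

### D.2 Covariance ensembles

*Proof of Corollaries 8 and 9.* For every $D>0$, one of $D^2/n^2$ and $1/D$ is at least $n^{-2/3}$. The consistency criterion is immediate from Theorem 7.

Consider truncations of a fixed positive summable sequence. For each fixed $k$, the tail $T_k$ converges to a positive limit $T_k^\infty$, and $T_k^\infty\to0$ as $k\to\infty$. The inequalities
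$$\min\{k,n\sqrt{T_k}\}\le D_n\le k+n\sqrt{T_k}$$
then give $D_n\to\infty$ and $D_n/n\to0$.

For $\lambda_j\propto j^{-\alpha}$ with $\alpha>1$, we have $T_k\asymp(k+1)^{1-\alpha}$ for $k\le d/2$. Larger $k$ cost at least $n/2$. So $D_n\asymp n^{2/(\alpha+1)}$ for every $d\ge n$.

For the remaining rows, only $k\le n$ can attain the minimum. In this range $T_k$ has order $1$, $1/\ln(k+2)$ and $e^{-k}$ in the first, second and last row respectively. Minimizing gives the table.

Finally, given $n$ exact regression labels, the posterior covariance of $\Lambda^{-1/2}w$ is a projection $\Pi$ of rank $d-n$. The optimal risk is thus $\mathbb E\operatorname{Tr}(\Lambda\Pi)\ge T_n$, and it is at most $\mathcal R_n$. In the second row, both bounds have order $1/\ln n$. ∎

### D.3 Tradeoff between classification and regression

*Proof of Corollary 10.* The classification error of $\hat w$ is $\phi/\pi$, where $\phi$ is the angle between $\hat w$ and $w$.

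For the upper bound we may assume $n\ge21$. Concavity gives $\ln(1+2x\lambda_j)\ge3\lambda_j\ln(1+2x/3)$ for $x\ge0$. Hence
$$\mathbb Er^{-2}=\int_0^\infty\prod_j(1+2x\lambda_j)^{-1/2}\,dx\le\int_0^\infty(1+2x/3)^{-3/2}\,dx=3.$$
Now (15) and Cauchy–Schwarz give $e_n\le\frac12\mathbb E\|v-u\|\le C\epsilon$.

For the lower bound, use the notation of Appendix B with $m=0$. Since $\lambda_1,t\le1/3$, we have $N(t)\ge\sum_j3\lambda_j=3$, so $t\le\tau/3$. Let $\Pi$ be the projection onto the orthogonal complement of $\hat w$. Apply (14) to $\Psi=\|\Pi(b+h)\|=r\sin\phi$. Lemma 16 gives $\bar\Psi\ge\sqrt{(\tau-t)/3}\ge\sqrt{2\tau}/3$.

On $\mathcal G$ we have $r\le5+\|h\|$. Using $\sin^2\phi\le\sin\phi\le\phi$, we obtain
$$\frac{\sqrt\tau}5\le\mathbb E[r\sin\phi\mid b]\le5\,\mathbb E[\phi\mid b]+\sqrt{\tau\,\mathbb E[\phi\mid b]}.$$
As $\tau\le1$, this forces $\mathbb E[\phi\mid b]\ge\sqrt\tau/100$ on $\mathcal G$. Since $\tau\ge c_0\epsilon^2/2$, we get $e_n\ge c\epsilon$. The formula for $\mathcal R_n$ follows from Theorem 7. ∎

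### D.4 Non-Gaussian features

*Proof of Theorem 11.* The same change of basis gives $\mathbb Ezz^\top=I$ and $\|a_i\|=1$. We revisit the steps that used Gaussian covariates.

In Appendix A, let $F(\xi)=\mathbb E[f\mid\xi]=\mathbb E_a|a^\top\xi|$ and $\hat F=F(\Lambda^{-1/2}\hat w)$. Then $|F-\hat F|\le\|w-\hat w\|$. For almost every $\xi$ we have $\mathbb P_a(a^\top\xi=0)=0$, and hence $\nabla F=\mathbb E[\nabla f\mid\xi]$.

Given $A$, the vector $s$ is centered Gaussian with unit variances. So (1) still holds, and $\mathbb E[q^2\mid A,s_i]\le1+s_i^2$. Combining (7) with Lemma 15(a) gives
$$K_1\le k+3n\,\mathbb E\|(a_1)_{>k}\|\le k+3n\sqrt{T_k},$$
which implies $K_1\le5D$ as in (8). Bound (11) is not needed when $m=0$. All other steps are unchanged. Thus (12) gives $\mathcal R_n\ge c/D$ when $D\le10^{-4}n$.

In Appendix B, condition on $z$ and put $\beta^2=z^\top Gz$. Then $z^\top b\sim\mathcal N(0,1-\beta^2)$. Lemma 15(a) gives
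$$\mathbb E_b\min\Big\{1,\frac{\beta^2}{(z^\top b)^2}\Big\}\le\min\Big\{1,\frac{2\beta}{\sqrt{1-\beta^2}}\Big\}\le3\beta.$$
Since $\mathbb E\beta^2=\tau$, we get $\mathbb E_bI_b\le Cn\sqrt\tau$. Average (14) over $b$, and apply Jensen's inequality and (13). For small $c_0$ this gives $\mathcal R_n\ge c\epsilon^2$. The two bounds combine as in Appendix D.1. ∎

## E Background lemmas

*Proof of Lemma 3.* Let $k$ attain the minimum in Definition 2. Since $n\sqrt{T_k}\le D$,
$$N(\kappa)\le k+n^2T_k/D\le k+n\sqrt{T_k}=D.$$
Now let $k=\#\{j:\lambda_j>\kappa\}$, so that $N(\kappa)=k+T_k/\kappa$. Then
$$D\le k+\sqrt{DT_k/\kappa}\le k+\frac D2+\frac{T_k}{2\kappa}\le N(\kappa)+\frac D2. \qquad∎$$

The next lemma is Gaussian integration by parts (Nualart, 2006, Section 1.3.1).

**Lemma 14.** *Let $\xi\sim\mathcal N(0,I_d)$. Let $U:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, with $U$ and $\nabla U$ of polynomial growth. Then*
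$$\mathbb E[\xi^\top U]=\mathbb E\operatorname{div}U,\qquad \mathbb E(\xi^\top U-\operatorname{div}U)^2=\mathbb E\|U\|^2+\mathbb E\operatorname{Tr}\big((\nabla U)^2\big).$$

**Lemma 15.** *(a) If $g\sim\mathcal N(0,1)$ and $\beta\ge0$, then $\mathbb E\min\{1,\beta^2/g^2\}\le2\beta$ and $\mathbb E[g^2\min\{1,\beta^2/g^2\}]\le\beta^2$.*

*(b) Let $z\sim\mathcal N(0,I)$, $G\succeq0$, $b\ne0$ and $g=z^\top b/\|b\|$. Then*
$$\mathbb E\Big[(1+g^2)\min\Big\{1,\frac{z^\top Gz}{(z^\top b)^2}\Big\}\Big]\le\frac{5\sqrt{\operatorname{Tr}G}}{\|b\|}.$$

*Proof.* For (a), the Gaussian density is at most $1/2$, and $\int_{\mathbb R}\min\{1,\beta^2/x^2\}\,dx=4\beta$. The second bound holds pointwise.

For (b), put $\beta=\sqrt{\operatorname{Tr}G}/\|b\|$. The left side is at most $2$, so we may assume $\beta\le1$. We have $\mathbb E[z^\top Gz\mid g]\le(1+g^2)\operatorname{Tr}G$. By concavity, the conditional mean of the minimum given $g$ is at most $\min\{1,\beta^2/g^2\}+\beta^2$. Part (a) then bounds the left side by $2\beta+3\beta^2\le5\beta$. ∎

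**Lemma 16.** *Let $h$ be a centered Gaussian vector with $\mathbb E\|h\|^2=\tau$. Then $\mathbb E\|h\|^4\le3\tau^2$ and $\mathbb E\|h\|^8\le105\tau^4$. Moreover, $\mathbb E\|b+h\|\ge\sqrt{\tau/3}$ for every fixed $b$.*

*Proof.* We may assume $\tau>0$. The variable $\|h\|^2/\tau$ is a convex combination of $\chi^2_1$ variables, so Jensen's inequality gives the moment bounds. Symmetry and the triangle inequality give $\mathbb E\|b+h\|\ge\mathbb E\|h\|$. Hölder's inequality gives $\mathbb E\|h\|\ge\tau^{3/2}/(\mathbb E\|h\|^4)^{1/2}\ge\sqrt{\tau/3}$. ∎
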